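# OPTIMALITY CONDITIONS AND A CONVERSE THEOREM FOR MULTIOBJECTIVE BILEVEL PROBLEMS WITH A CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimistic bilevel problems in which both levels are multiobjective and the lower level is convex, with possibly singular Hessians. Li, Wan and Zhao obtained a Fritz John condition of Mordukhovich type for these problems. We first prove a piecewise linear necessary condition which holds at every lower level multiplier, needs less smoothness, and is strictly stronger than theirs. We then obtain a finer condition, assuming that the lower level data and upper level constraints are $C^2$ and that the active lower level constraint gradients are linearly independent. Finally we prove a converse. Suppose in addition that the multiplier set is uniform, as it is when the follower's weight vector is unique. Then the finer condition characterizes the first derivatives of the leader's data, and the first and second derivatives of the follower's data, that can occur at a local efficient solution. In this class no necessary condition in these derivatives is stronger.

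**Key words:** *bilevel programming, multiobjective programming, optimality conditions, monotone variational inequalities*

**Mathematics Subject Classification:** *90C29, 90C30, 90C33, 90C46*

## 1 Introduction

A bilevel program describes two decision makers who act in turn. The leader chooses $x$, and the follower answers with a solution $y$ of a problem depending on $x$. Bonnel and Morgan [3] introduced the semivectorial problem, in which the follower has several objectives. Necessary conditions for it were given by Bonnel [2] and by Dempe, Gadhi and Zemkoho [6]. Ye [23] treated a multiobjective leader with a scalar follower. Li, Wan and Zhao [17] allowed several objectives at both levels and studied

$$\text{(BMOP)}\qquad \min_{x,y}\ F(x,y)\quad \text{s.t.}\quad x\in X:=\{x: G(x)\le0,\ H(x)=0\},\quad y\in\psi_{we}(x). \tag{1.1}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, $F$ has $l$ components, and $\psi_{we}(x)$ is the set of weakly efficient solutions of

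$$\min_y\ f(x,y)\quad\text{s.t.}\quad y\in K(x):=\{y: g(x,y)\le0\}. \tag{1.2}$$

The maps $f$ and $g$ have $r$ and $q$ components, all convex in $y$.

Under Slater's condition, [17, Theorem 4.7] gives a Fritz John condition of Mordukhovich (M-) type for the scalarized KKT reformulation. A second result, [17, Theorem 5.9], assumes partial calmness. Later, Dempe and Mehlitz [7] examined the effect of scalarization on local solutions. Lafhim and Zemkoho [16] and Hoff and Mehlitz [14] developed value function reformulations without scalarization. For equilibrium constraints, M-stationarity was refined by Gfrerer [10], Gfrerer and Ye [11], and Bai, Yao, Ye and Zhang [1]. Dempe [5] gave primal conditions for a strongly stable follower.

These conditions need a stability, calmness or Guignard type qualification, or else they admit abnormal multipliers. When the follower's Hessian is singular, an abnormal multiplier can satisfy the Fritz John condition whatever $F$ is. We show that convexity gives more information in this situation, and for a large class we determine exactly how much.

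1. Theorem 4.1 holds at every lower level multiplier with no further qualification. Unless an explicit degenerate direction exists, every linearized feasible direction can be turned into a non-descent direction by a move to which the follower is indifferent. The lower level gradients need only be continuous near the solution and differentiable at it. The theorem implies the multiplier conditions of [17, Theorem 4.7] and is strictly stronger.

2. Suppose that $f,g,G,H$ are $C^2$ and that the active lower level constraint gradients are linearly independent. Theorem 5.2 shows that the move can be chosen continuously in the direction, up to a higher order error. With two leader objectives this is a further restriction.

3. Theorem 6.1 is a converse. Suppose also that the multiplier set is uniform (Definition 5.1), which covers unique weights, linear followers and positive definite Hessians. Then our condition holds if and only if some problem with the same derivatives has a local efficient solution at the point (Corollary 6.2). In this class it therefore implies every necessary condition that is stated, together with its qualification, through these derivatives.

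Several ideas come from earlier work. Halkin [13] used Brouwer's theorem to prove a multiplier rule under mere differentiability. Robinson [19] deduced local solvability of a generalized equation from a monotone linearization. Section 5 adapts the parametrization of Minty [18]. Proving sharpness by constructing a problem with prescribed derivatives goes back to Gould and Tolle [12]. Roy, So and Ma [20] used that device to show that first derivatives alone are insufficient for optimization over a Pareto set. For topological obstructions to robust solvability, see Franek, Krčál and Wagner [9].

Section 2 collects known tools and Section 3 linearizes BMOP. Sections 4 and 5 prove the two necessary conditions. Section 6 proves the converse.

## 2 Preliminaries

### 2.1 Variational analysis

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_\rho$ for the closed ball of radius $\rho$ about zero, and $C^\circ$ for the polar of a cone $C$. We use Kakutani's fixed point theorem, and the solvability of a variational inequality with a continuous map on a nonempty compact convex set [8].

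**Proposition 2.1** ([15]). *For each matrix $M$ there is $C$ such that $\operatorname{dist}(u,\{v:Mv\le s\})\le C|(Mu-s)_+|$ whenever the polyhedron is nonempty. Hence these polyhedra are Lipschitz in $s$ for the Hausdorff distance, and the projection of $u$ onto them is continuous in $(u,s)$.*

**Proposition 2.2** (cf. [4]). *Let $Y$ be an upper semicontinuous map from a metric space to the nonempty compact convex subsets of $\mathbb R^m$, and let $\varepsilon$ be a positive function. There is a continuous map $y$ such that every $p$ admits $p'$ with $\operatorname{dist}(p,p')<\varepsilon(p')$ and $\operatorname{dist}(y(p),Y(p'))\le\varepsilon(p')$.*

*Proof.* Choose an open neighborhood of each $p'$, of radius less than $\varepsilon(p')$, on which $Y\subset Y(p')+\mathbb B_{\varepsilon(p')}$. Take a locally finite partition of unity whose supports form a star refinement of this cover. Use it to average points of $Y$, one chosen over each support. □

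**Proposition 2.3** ([21, Section 3.4]). *A nonnegative sublinear function can be approximated, uniformly on bounded sets, by sublinear functions that are positive and smooth away from zero.*

**Proposition 2.4** ([22]). *Consider a linear objective with affine constraints and complementarity constraints $0\le u_j\perp v_j\ge0$, where $u_j,v_j$ are affine. Every local minimizer is M-stationary. That is, the Lagrange multiplier rule holds, and whenever $u_j=v_j=0$ the two corresponding multipliers are both positive or have product zero.*

### 2.2 Multiobjective optimization

**Definition 2.5.** A feasible point $\bar p$ is a *local weakly efficient solution* if no nearby feasible $p$ has $F_i(p)<F_i(\bar p)$ for all $i$. It is a *local efficient solution* if no nearby feasible $p$ has $F(p)\le F(\bar p)$ and $F(p)\ne F(\bar p)$. It is *strict* if no nearby feasible $p\ne\bar p$ has $F(p)\le F(\bar p)$.

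Let $Z$ be the unit simplex of $\mathbb R^r$. For $w=(z,\mu)$ put $L(x,y,w)=z^\top f(x,y)+\mu^\top g(x,y)$. We call $w\in Z\times\mathbb R^q_+$ a *multiplier* at $(x,y)$ if

$$\nabla_yL(x,y,w)=0,\qquad g(x,y)\le0,\qquad \mu^\top g(x,y)=0 .$$

By convexity, the existence of a multiplier implies $y\in\psi_{we}(x)$. The converse holds under Slater's condition that $g(x,y')<0$ for some $y'$ (see [17, Sections 3 and 4]).

## 3 The linearization of BMOP

We translate the feasible point under study to the origin and use two sets of assumptions.

**(A1)** The functions $f_i(x,\cdot)$ and $g_j(x,\cdot)$ are convex and differentiable. The maps $G,H$ are $C^1$. The maps $g,\nabla_yf,\nabla_yg$ are continuous near the origin and differentiable at it, and $F$ is differentiable at the origin.

**(A2)** (A1) holds and $f,g,G,H$ are $C^2$.

Local and global weak efficiency coincide in (1.2). So deleting inactive constraints does not change the feasible set of BMOP near the origin, and we assume $G(0)=0$ and $g(0)=0$.

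If the Mangasarian–Fromovitz constraint qualification (MFCQ) holds for $X$ at $0$, put

$$T=\{h:\nabla G(0)h\le0,\ \nabla H(0)h=0\}.$$

Otherwise put $T=\{0\}$.

**Lemma 3.1.** *Under (A1) there is a continuous map $\chi$, defined near $0\in\mathbb R^n$, with $\chi(h)=h+o(|h|)$ and $\chi(h)\in X$ for small $h\in T$. Under (A2) it can be taken $C^2$.*

*Proof.* If MFCQ fails, take the identity. Otherwise choose $h^0$ with $\nabla H(0)h^0=0$ and all $\nabla G_i(0)h^0\le-1$. The implicit function theorem gives a map $k(h)=h+o(|h|)$, as smooth as $H$, with $H(k(h))=\nabla H(0)h$. Let $\varrho(t)$ be the maximum of $|G(k(h))-\nabla G(0)h|$ over $|h|\le2t$. Then $\varrho$ is continuous and $\varrho(t)=o(t)$, and $\chi(h)=k(h+\varrho(|h|)h^0)$ has the required properties. Under (A2), replace $\varrho(t)$ by a majorant $Ct^2$. □

Put $a=\nabla_yf(0)$, $b=\nabla_yg(0)$ and $c=\nabla_xg(0)$, with rows $a_i,b_j,c_j$. For $p=(h,d)$ define

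$$\gamma(p)=ch+bd,\qquad \Delta(p)=\max_i\nabla F_i(0)p,\qquad P=\{p:h\in T,\ \gamma(p)\le0\}.$$

We identify $\eta\in\mathbb R^m$ with $(0,\eta)$. If the origin is a local weakly efficient solution, differentiability of $F$ gives

$$(\chi(h_k),d_k)\text{ feasible},\quad s_k\downarrow0,\quad (h_k,d_k)/s_k\to p\quad\Longrightarrow\quad\Delta(p)\ge0. \tag{3.1}$$

Let $W$ be the set of multipliers at the origin. Under Slater's condition it is a nonempty polytope. For $w=(z,\mu)\in W$ let $A_w$ and $B_w$ be the derivatives of $\nabla_yL(\cdot,\cdot,w)$ at the origin in $y$ and in $x$. The matrix $A_w$ is symmetric and positive semidefinite.

Put $\Theta_w=T\times\operatorname{cone}(Z-z)$. For $\theta=(h,e)\in\Theta_w$, let $S_w(\theta)$ be the set of pairs $(d,\nu)$ satisfying

$$\begin{aligned}&A_wd+B_wh+a^\top e+b^\top\nu=0,\\ &\gamma_j(h,d)=0\ \text{ if }\mu_j>0,\qquad 0\le\nu_j\perp-\gamma_j(h,d)\ge0\ \text{ if }\mu_j=0.\end{aligned} \tag{3.2}$$

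Let $\Omega_w$ be the cone of all $(h,d)$ occurring in (3.2). The *indifference cone* is

$$D_w=\{\eta: a\eta\le0,\ A_w\eta=0,\ B_w^\top\eta\in T^\circ\}.$$

For an index set $J$ put

$$Y_J=\{(z',\mu')\in Z\times\mathbb R^q_+:\mu'_j=0\text{ for }j\notin J\},\qquad C_J=\operatorname{cone}\big(\{a_1,\dots,a_r\}\cup\{b_j:j\in J\}\big).$$

**Lemma 3.2.** *Let $p=(h,d)\in P$ and $J=\{j:\gamma_j(p)=0\}$.*

*(i) We have $p\in\Omega_w$ if and only if $w\in Y_J$ and $-(A_wd+B_wh)\in C_J$.*

*(ii) If $p\in\Omega_w$, $\eta\in D_w$ and $p+\eta\in P$, then $p+\eta\in\Omega_w$.*

*Proof.* (i) The equations $\gamma_j(p)=0$ for $\mu_j>0$ say that $w\in Y_J$. The pairs $(e,\nu)$ allowed in (3.2) then form $\operatorname{cone}(Y_J-w)$. The map $(z',\mu')\mapsto a^\top z'+b^\top\mu'$ sends $w$ to $0$ and sends this cone onto $C_J$.

(ii) We have $a\eta\le0$ and $b_j\eta\le0$ for $j\in J$. Since $z^\top a\eta+\mu^\top b\eta=0$, every $\mu_jb_j\eta$ vanishes. Write $-(A_wd+B_wh)=\sum\alpha_ia_i+\sum_{J}\beta_jb_j$ with $\alpha,\beta\ge0$, and multiply by $\eta$. The left side is nonnegative and each term on the right is nonpositive, so every $\beta_jb_j\eta$ vanishes. Thus the indices with $\mu_j>0$ or $\beta_j>0$ remain active at $p+\eta$, and (i) applies. □

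## 4 Necessary condition via KKT approach

Fix $w\in W$. Call a pair $(\eta,\omega)\in\mathbb R^m\times\mathbb R^q$ *flat* if $a\eta\le0$ and $B_w^\top\eta-c^\top\omega\in T^\circ$.

**Theorem 4.1.** *Assume (A1), let the origin be a local weakly efficient solution of BMOP, and let $w\in W$. Then at least one of the following holds.*

*(i) There is a nonzero flat pair $(\eta,\omega)\in S_w(0)$ with $\Delta(0,\eta)\ge0$.*

*(ii) For every $\theta=(h,e)\in\Theta_w$ and $(d,\nu)\in S_w(\theta)$ there is a flat pair $(\eta,\omega)$ with*

$$(d+\eta,\nu+\omega)\in S_w(\theta),\qquad \Delta(h,d+\eta)\ge0 .$$

*Proof.* We drop the index $w$ and write $\zeta=(d,\nu)$. Put $Q=\{\zeta:\nu_j\ge0\text{ if }\mu_j=0\}$ and

$$\Phi(\theta,\zeta)=\big(\nabla_yL(\chi(h),d,z+e,\mu+\nu),\,-g(\chi(h),d)\big).$$

For small $\theta\in\Theta$ and $\zeta\in Q$ we have $z+e\in Z$ and $\mu+\nu\ge0$. Hence $\Phi(\theta,\cdot)$ is monotone near zero, being the saddle operator of a convex-linear function. A small solution of the variational inequality for $\Phi(\theta,\cdot)$ on $Q$ is a lower level KKT point, so $(\chi(h),d)$ is feasible for BMOP. Moreover

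$$\Phi(\theta,\zeta)=M\zeta+E\theta+o(|\theta|+|\zeta|),$$

where $M\zeta=(Ad+b^\top\nu,-bd)$ and $E\theta=(Bh+a^\top e,-ch)$. The set $S(\theta)$ is the solution set of the variational inequality for $M\zeta+E\theta$ on $Q$. Consequently

$$\langle E(\theta'-\theta),\zeta'-\zeta\rangle\le-\langle A(d'-d),d'-d\rangle\le0\qquad(\zeta\in S(\theta),\ \zeta'\in S(\theta')). \tag{4.1}$$

Let $R(\zeta)$ be the projection of $E^\top\zeta$ onto the cone $\Theta$. If $(\eta,\omega)$ is a difference of two points of one set $S(\theta)$, then $z^\top a\eta=-\mu^\top b\eta=0$. Such a pair is therefore flat if and only if $R(\eta,\omega)=0$.

Suppose that (i) fails. By compactness, for all small $\varepsilon>0$,

$$\text{no unit vector }\zeta\in S(0)\text{ has }|R(\zeta)|\le\varepsilon\text{ and }\Delta(0,d)\ge0. \tag{4.2}$$

Fix such an $\varepsilon$. Define

$$\mathcal J(\zeta)=\big(|R(\zeta)|-\varepsilon|\zeta|\big)_+\,R(\zeta)/|R(\zeta)|,$$

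with $\mathcal J(\zeta)=0$ when $R(\zeta)=0$. This map is continuous and positively homogeneous, takes values in $\Theta$, and satisfies

$$\langle E\mathcal J(\zeta),\zeta\rangle=|\mathcal J(\zeta)|\,|R(\zeta)|\ge\varepsilon|\mathcal J(\zeta)|\,|\zeta|. \tag{4.3}$$

Fix $\theta^0=(h^0,e^0)\in\Theta$ and $\zeta^0\in S(\theta^0)$. For small $\rho>0$ and $t\ge0$, let $\zeta_t$ solve the variational inequality on $Q\cap\mathbb B_\rho$ for the continuous map

$$\zeta\mapsto\Phi\big(t\theta^0+\mathcal J(\zeta-t\zeta^0),\,\zeta\big).$$

We claim that, for $\rho$ small, zero is the only solution at $t=0$. Let $\zeta\ne0$ be a solution. Testing with $0$ and using monotonicity gives

$$0\ge\langle\Phi(\mathcal J(\zeta),\zeta),\zeta\rangle\ge\langle\Phi(\mathcal J(\zeta),0),\zeta\rangle\ge(\varepsilon-o(1))\,|\mathcal J(\zeta)|\,|\zeta| ,$$

where $o(1)\to0$ as $\rho\to0$. So $\mathcal J(\zeta)=0$ and $\langle\Phi(0,\zeta),\zeta\rangle=0$. It follows that $\langle\Phi(0,\zeta),\zeta'\rangle\ge0$ on $Q\cap\mathbb B_\rho$, hence on the cone $Q$. Thus $\zeta$ solves the variational inequality on all of $Q$, and $(0,d)$ is feasible for BMOP. If such solutions existed for arbitrarily small $\rho$, a cluster point of $\zeta/|\zeta|$ would contradict (4.2), by (3.1). This proves the claim.

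Fix such a $\rho$. By the claim, $\zeta_t\to0$ as $t\downarrow0$. For small $t$ the ball constraint is therefore inactive, and $\zeta_t$ yields a feasible point of BMOP. Let $(\tau,\zeta)$ be a cluster point of $(t,\zeta_t)/(t+|\zeta_t|)$. Then

$$\zeta\in S\big(\tau\theta^0+\mathcal J(\zeta-\tau\zeta^0)\big),\qquad \tau\zeta^0\in S(\tau\theta^0).$$

By (4.1) and (4.3), $\mathcal J(\zeta-\tau\zeta^0)=0$. Together with (3.1), this gives

$$\tau+|\zeta|=1,\quad \zeta\in S(\tau\theta^0),\quad |R(\zeta-\tau\zeta^0)|\le\varepsilon|\zeta-\tau\zeta^0|,\quad \Delta(\tau h^0,d)\ge0 .$$

Let $\varepsilon\downarrow0$ and take a cluster point again. It satisfies the same relations with $\varepsilon=0$. It has $\tau>0$, since (i) fails. Dividing by $\tau$ gives (ii). □

We now recover the multiplier conditions (4.2)–(4.7) of [17], at every multiplier.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1 there are a unit vector $\lambda\ge0$ and $(\mu_0,\xi,\eta^g,\eta^G,\eta^H,\eta^{ze},\eta^z)\neq0$, with $\mu_0\in\{0,1\}$, such that*

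$$\begin{aligned}&\mu_0\nabla_xF(0)^\top\lambda+B_w^\top\xi+c^\top\eta^g+\nabla G(0)^\top\eta^G+\nabla H(0)^\top\eta^H=0,\\ &\mu_0\nabla_yF(0)^\top\lambda+A_w\xi+b^\top\eta^g=0,\\ &a\xi+\eta^{ze}\mathbf 1=\eta^z\ge0,\qquad z^\top\eta^z=0,\qquad \eta^G\ge0 .\end{aligned}$$

*Moreover, $b_j\xi=0$ if $\mu_j>0$. If $\mu_j=0$, then $\eta^g_j$ and $b_j\xi$ are both positive or have product zero.*

*Proof.* If MFCQ fails for $X$, take $\mu_0=0$ and a nonzero abnormal multiplier $(\eta^G,\eta^H)$ of $X$. So assume MFCQ.

Suppose first that some nonzero flat pair $(\eta,\omega)$ is a difference of two points of one set $S_w(\theta)$. By (4.1), $A_w\eta=0$, and then $b^\top\omega=0$ by (3.2). Complementarity gives $\omega_jb_j\eta\ge0$ for each $j$. These terms sum to zero, so all of them vanish. Also $b_j\eta=0$ if $\mu_j>0$, and $z^\top a\eta=0$. Take

$$\mu_0=0,\quad \xi=-\eta,\quad \eta^g=\omega,\quad \eta^{ze}=0,\quad \eta^z=-a\eta .$$

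Farkas' lemma applied to $B_w^\top\eta-c^\top\omega\in T^\circ$ supplies $\eta^G$ and $\eta^H$.

If there is no such pair, Theorem 4.1 gives $\Delta\ge0$ on $\Omega_w$. Zero then minimizes $s$ subject to $\nabla F_i(0)(h,d)\le s$ for all $i$, $\theta\in\Theta_w$ and (3.2). Proposition 2.4 gives the conditions with $\mu_0=1$, after rescaling $\lambda$. □

**Example 4.3.** Let $n=m=1$, $X=\mathbb R$, and

$$F=(x-y,\ 2x-y),\qquad f=\big((y-x)^4,(y-2x)^4\big),\qquad g=-y .$$

Then $W=Z\times\{0\}$ and $a=A_w=B_w=0$. The conclusion of Corollary 4.2 holds at every multiplier, with $\mu_0=0$ and $\xi=-1$. On the other hand, $S_w(\theta)=\mathbb R_+\times\{0\}$. Alternative (i) fails because $\Delta(0,\eta)=-\eta$. Alternative (ii) fails for $h=-1$. So Theorem 4.1 excludes the origin, while the conditions of [17] do not.

## 5 Necessary condition via the optimal value function

We say that LICQ holds if $b_1,\dots,b_q$ are linearly independent. This implies Slater's condition. For a nonempty polytope $V\subset W$ put

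$$\Omega=\bigcup_{w\in V}\Omega_w,\qquad D=\bigcap_{w\in V}D_w .$$

The cone $\Omega$ is closed by Lemma 3.2(i). The cone $D$ is polyhedral, since it suffices to intersect over the vertices of $V$.

**Definition 5.1.** The polytope $V$ is *uniform* if, for each $w\in V$, every $\eta\in D_w$ with $\mu_jb_j\eta=0$ for all $j$ belongs to $D$.

We say that *condition* $(\mathrm C_V)$ holds if one of the following is true.

(i) There is a nonzero $\eta\in D\cap P$ with $\Delta(\eta)\ge0$.

(ii) There is a continuous map $\eta$, from a neighborhood of $0$ in $\Omega$ to $D$, such that
$$p+\eta(p)\in P,\qquad \Delta(p+\eta(p))\ge-o(|p|)\quad\text{as }p\to0 .$$

Every singleton is uniform. The whole set $W$ is uniform in each of the following cases:

- LICQ holds and the weight $z$ is unique;
- $(A_w,B_w)$ is constant on $W$, as for a linear follower;
- each $A_w$ is positive definite on $\{\eta:a\eta\le0,\ \mu_jb_j\eta=0\text{ for all }j\}$.

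**Theorem 5.2.** *Assume (A2) and LICQ, and let the origin be a local weakly efficient solution of BMOP. Then $(\mathrm C_V)$ holds for every uniform polytope $V\subset W$.*

*Proof.* Suppose that (i) fails. Substituting $\chi(x)$ for $x$, we may assume that $X$ contains $T$ near zero. This preserves $a,b,c,A_w,B_w$ and the $C^2$ regularity of $f,g$.

*Step 1: approximate multipliers.* Let $p=(h,d)\in\Omega_w$ with $w\in V$, and let $J$ be its active set. The image of $Y_J$ under $(z',\mu')\mapsto a^\top z'+b^\top\mu'$ is a polyhedron containing zero, and it agrees with $C_J$ near zero. By Lemma 3.2 and Proposition 2.1, for small $p$ there is $w'\in Y_J$ with

$$a^\top z'+b^\top\mu'=-(A_wd+B_wh),\qquad |w'-w|=O(|p|).$$

Thus $w^0=w'$ satisfies, uniformly in $p$,

$$\operatorname{dist}(w^0,V)=o(1),\qquad \nabla_yL(p,w^0)=o(|p|),\qquad (\mu^0)^\top\gamma(p)=o(|p|^2). \tag{5.1}$$

Write these relations as strict inequalities with continuous positive bounds. They are then convex in $w^0$ and open in $p$. A partition of unity gives a continuous map $w^0(p)\in Z\times\mathbb R^q_+$ satisfying (5.1) on a punctured neighborhood of $0$ in $\Omega$.

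*Step 2: responses with convex values.* Let $V_z$ be the set of weights occurring in $V$. Choose $\rho>0$ small and then $\rho'>0$ much smaller, and put

$$\Theta=\{(x,z)\in T\times Z:|x|\le\rho',\ \operatorname{dist}(z,V_z)\le\rho'\}.$$

For $\theta=(x,z)\in\Theta$, let $v(\theta)$ and $\psi(\theta)$ be the value and the solution set of

$$\min\big\{z^\top f(x,y)+(|y|-\rho)_+^3:\ g(x,y)\le0\big\}.$$

Let $\tilde L$ be its Lagrangian. For $x=0$ and $z\in V_z$ the solution set contains $0$ and lies in $\mathbb B_\rho$. By convexity and LICQ, for $\rho'$ small every $\psi(\theta)$ is nonempty, compact, convex and contained in $\mathbb B_{2\rho}$, and $\psi$ is upper semicontinuous. The multiplier $\mu(\theta)$ is unique, common to all of $\psi(\theta)$, and continuous. Put $\Xi(\theta,y)=\nabla_\theta\tilde L(x,y,z,\mu(\theta))$, the derivative being taken with the multiplier fixed.

Let $y\in\psi(\theta)$ and $\theta'=(x',z')\in\Theta$. By LICQ there is $y''$ with $g(x',y'')=g(x,y)$ and $|y''-y|=O(|x'-x|)$. Since $\nabla_y\tilde L=0$ at $y$, Taylor's formula gives

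$$v(\theta')\le\tilde L(x',y'',z',\mu(\theta))\le v(\theta)+\langle\Xi(\theta,y),\theta'-\theta\rangle+C|\theta'-\theta|^2 .$$

Adding the inequality with $\theta$ and $\theta'$ exchanged, we get for $y'\in\psi(\theta')$

$$\langle\Xi(\theta',y')-\Xi(\theta,y),\theta'-\theta\rangle\le2C|\theta'-\theta|^2. \tag{5.2}$$

Fix $\kappa>0$ with $2\kappa C<1$ and $\kappa C_1<1$. The constant $C_1$ is found in Step 3 and depends only on $V$ and the derivatives at the origin.

Given $(p,w^0)$, put $\theta^0=(h,z^0)$ and $\xi^0=\nabla_{(x,z)}L(p,w^0)$. Let $\Sigma(p,w^0)$ be the set of $(\theta,y)$ with $\theta\in\Theta$, $y\in\psi(\theta)$ and

$$\langle\theta^0-\theta+\kappa(\Xi(\theta,y)-\xi^0),\,\theta'-\theta\rangle\le0\qquad\text{for all }\theta'\in\Theta. \tag{5.3}$$

Condition (5.3) says that $\theta$ is the projection of $\theta^0+\kappa(\Xi(\theta,y)-\xi^0)$ onto $\Theta$. Kakutani's theorem on $\Theta\times\mathbb B_{2\rho}$ therefore shows that $\Sigma(p,w^0)\neq\emptyset$. The map $\Sigma$ has closed graph. By (5.2) and (5.3), all points of $\Sigma(p,w^0)$ have the same $\theta$.

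The set $\Sigma(p,w^0)$ is convex. Indeed, for $y\in\psi(\theta)$,

$$\langle\Xi(\theta,y),\theta'-\theta\rangle=\lim_{s\downarrow0}\frac{\tilde L\big(\theta+s(\theta'-\theta),y,\mu(\theta)\big)-v(\theta)}{s},$$

where $\tilde L$ is written as a function of $(\theta,y,\mu)$. The right side is a limit of convex functions of $y$.

*Step 3: rescaling.* Consider $p_k\in\Omega$ and $w^0_k\to w=(z,\mu)\in V$ satisfying (5.1). We allow $p_k=0$ with $w_k^0=w$. Let $(\theta_k,y_k)\in\Sigma(p_k,w^0_k)$, and suppose that

$$0<s_k:=|p_k|+|y_k-d_k|+|\theta_k-\theta_k^0|\to0 .$$

Write $\mu_k=\mu(\theta_k)$. The penalty term vanishes near $y_k$, so $(x_k,y_k)$ is feasible for BMOP. LICQ and (5.1) give $\mu_k-\mu^0_k=O(s_k)$. Pass to a subsequence with

$$(p_k,\ y_k-d_k,\ \theta_k-\theta^0_k,\ \mu_k-\mu^0_k)/s_k\to(p,\eta,\delta,\omega),\qquad\delta=(\delta_x,\delta_z).$$

We claim that

$$\delta=0,\qquad \eta\in D,\qquad p+\eta\in P,\qquad \Delta(p+\eta)\ge0. \tag{5.4}$$

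Subtract the two stationarity relations. Also use

$$(\mu_k-\mu_k^0)^\top\big(g(x_k,y_k)-\gamma(p_k)\big)\ge(\mu^0_k)^\top\gamma(p_k)=o(s_k^2).$$

In the limit we obtain

$$A_w\eta+B_w\delta_x+a^\top\delta_z+b^\top\omega=0,\qquad \omega^\top(c\delta_x+b\eta)\ge0. \tag{5.5}$$

The limit of $(\Xi(\theta_k,y_k)-\xi^0_k)/s_k$ has the form $\xi=(B_w^\top\eta+c^\top\omega,\ a\eta)+O(|\delta|)$. By (5.5),

$$\langle\xi,\delta\rangle\le-\langle A_w\eta,\eta\rangle+2\omega^\top c\delta_x+O(|\delta|^2).$$

LICQ and (5.5) give $|\omega|=O(|A_w\eta|+|\delta|)$, and $|A_w\eta|^2\le|A_w|\langle A_w\eta,\eta\rangle$. Hence $\langle\xi,\delta\rangle\le C_1|\delta|^2$. Taking $\theta'=\theta_k^0$ in (5.3) gives $|\delta|^2\le\kappa\langle\xi,\delta\rangle$. So $\delta=0$, and then (5.5) gives $A_w\eta=0$ and $\omega=0$.

If $\mu_j>0$, then $g_j(x_k,y_k)=0$ and $\gamma_j(p_k)=o(s_k)$, so $b_j\eta=0$. It follows that $z^\top a\eta=0$. Now divide (5.3) by $s_k$ with $\theta'$ fixed. The limit gives $B_w^\top\eta\in T^\circ$ and $a_i\eta\le z^\top a\eta=0$. Thus $\eta\in D_w$, and $\eta\in D$ by uniformity. The last two relations of (5.4) follow from feasibility and (3.1).

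Since (i) fails, (5.4) also shows that $p\ne0$.

*Step 4: the selection.* For $w\in V$, the convex set $\Sigma(0,w)$ contains $(\theta^0,0)$. If it contained $(\theta^0,y)$ with $y\ne0$, Step 3 would apply to $p_k=0$ and $y_k=y/k$, which is impossible. So it is a singleton. By the closed graph property, $s_k\to0$ whenever $p_k\to0$.

Let $Y(p)$ be the set of $y$-components of $\Sigma(p,w^0(p))$, and put

$$\Gamma(p)=\{d+\eta:\eta\in D,\ p+\eta\in P\}.$$

By Proposition 2.1, $\Gamma$ is Lipschitz on $P$. It is also positively homogeneous. Step 3 therefore gives, uniformly for $y\in Y(p)$,

$$|y|=O(|p|),\qquad \operatorname{dist}(y,\Gamma(p))=o(|p|),\qquad \Delta(h,y)\ge-o(|p|).$$

Proposition 2.2, with $\varepsilon(p)=|p|^2$, gives a continuous map $y(p)$ with the same three properties. Let $d+\eta(p)$ be the projection of $y(p)$ onto $\Gamma(p)$, and put $\eta(0)=0$. This map satisfies (ii). □

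**Example 5.3.** Let $X=\mathbb R^2_+$, $g=-y\in\mathbb R^2$, and

$$F_{1,2}=\pm(x_1-x_2+y_1-y_2)-\tfrac12(x_1+x_2),\qquad f_1=f_2=\tfrac12(y_1+y_2-x_1-x_2)^2 .$$

Then $W$ is uniform, $\Omega=\{p\ge0:d_1+d_2=h_1+h_2\}$ and $D=\{\eta:\eta_1+\eta_2=0\}$.

Theorem 4.1(ii) holds: move $d$ to $(h_1+h_2,0)$ if $h_1\ge h_2$, and to $(0,h_1+h_2)$ otherwise.

However, $(\mathrm C_W)$ fails. We have $D\cap P=\{0\}$, which excludes (i). Along $p=t(s,1-s,s,1-s)$, $0\le s\le1$, let $d'$ be any continuous correction. Then $h_1-h_2+d'_1-d'_2$ is nonpositive at $s=0$ and nonnegative at $s=1$. Where it vanishes, $\Delta=-t/2$, which excludes (ii).

## 6 The converse theorem

In this section $\Omega$ and $D$ refer to $V=W$. The first result needs neither LICQ nor uniformity.

**Theorem 6.1.** *Assume (A2) and Slater's condition at $x=0$. Let the origin be feasible, and suppose that $(\mathrm C_W)$ holds. Then there are*

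- *a convex $C^2$ function $\varphi$ whose value, gradient and Hessian vanish at the origin, and*
- *a $C^1$ function $\upsilon$ whose value and gradient vanish at the origin,*

*such that the origin is a strict local efficient solution of BMOP with objectives $F_i+\upsilon$ and $f_i+\varphi$. If MFCQ fails for $X$, multiples of $|x|^2$ are also added to the components of $G$ and $H$.*

*Proof.* If MFCQ fails, let $(\eta^G,\eta^H)\ne0$ be an abnormal multiplier of $X$. Add $C|x|^2$ to each $G_i$ and $C\operatorname{sign}(\eta_i^H)|x|^2$ to each $H_i$. For large $C$, the combination of the new constraints with this multiplier is positive for small $x\neq0$. So $X=\{0\}$ locally. In both cases $\operatorname{dist}(x,T)=o(|x|)$ on $X$.

*Step 1: a sequence of sublinear functions.* We construct positive numbers $\delta_k\to0$ and nonnegative sublinear functions $N_k$ with the following property. Put $Q_k=\{p\in\Omega:|p|=1,\ \Delta(p)\le-\delta_k\}$. Then each $p\in Q_k$ admits $\eta\in D$ with

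$$p+\eta\in P,\qquad N_k(p+\eta)<N_k(p),\qquad N_{k+1}(p+\eta)<N_{k+1}(p). \tag{6.1}$$

Suppose first that (i) holds, with a unit vector $\bar\eta$ and $\nabla F_i(0)\bar\eta\ge0$. Then (6.1) holds with $\eta=\bar\eta$, $\delta_k=1/k$ and

$$N_k(p)=\Big(-\nabla F_i(0)p-\tfrac1{2k}\langle\bar\eta,p\rangle\Big)_+ .$$

Now suppose that (i) fails and (ii) holds. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+m}$ onto $D_0=D\cap(-D)$, and let $\pi=I-\Pi$. For $u\in\pi P$ let $p^\circ(u)$ be the point of least norm in $P\cap\pi^{-1}(u)$. This map is continuous and positively homogeneous. By Lemma 3.2(ii), $\pi\Omega=\{u\in\pi P:p^\circ(u)\in\Omega\}$, which is a closed cone.

For small $t>0$ and nonzero $u\in\pi\Omega$ put

$$s_t(u)=\frac{|u|}{t}\big(p^t+\eta(p^t)\big),\qquad p^t=p^\circ(tu/|u|),$$

and put $s_t(0)=0$. There is a positive, continuous, increasing function $\varepsilon$ with $\varepsilon(t)\to0$ as $t\downarrow0$ such that, for $p\in\Omega$,

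$$s_t(\pi p)\in(p+D)\cap P,\qquad \Delta(s_t(\pi p))\ge-\varepsilon(t)|p|. \tag{6.2}$$

Let $\Lambda>0$ be a Lipschitz constant of $\Delta$. By uniform continuity on compact intervals of $t$, we can choose $t_k\downarrow0$ such that, with $\varepsilon_k=\varepsilon(t_k)$,

$$|s_{t_k}(u)-s_{t_{k+1}}(u)|\le\varepsilon_k|u|/(8\Lambda)\quad\text{on }\pi\Omega .$$

Put $\delta_k=2\varepsilon_k$. By extension and smoothing on the unit sphere, choose positively homogeneous maps $\sigma_k:\operatorname{range}\pi\to D_0$, smooth away from zero, with

$$|\sigma_k(u)-\Pi s_{t_k}(u)|\le\varepsilon_k|u|/(8\Lambda)\quad\text{on }\pi\Omega .$$

The cone $\pi D$ is pointed and polyhedral. So there is $\vartheta\in\operatorname{range}\pi$ with $\langle\vartheta,\eta\rangle\le-|\pi\eta|$ on $D$. Define

$$\hat N_k(p)=|\Pi p-\sigma_k(\pi p)|+M_k|\pi p|+(2M_k+1)\langle\vartheta,p\rangle+M_k'\operatorname{dist}(p,D).$$

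Choose $M_k$ larger than the Lipschitz constant of $\sigma_k$, and so large that $M_k|u|-\langle v,\sigma_k(u)\rangle$ is convex in $u$ for all $|v|\le1$. This is possible because the Hessians of $\sigma_k$ annihilate the radial direction, while the Hessian of $|u|$ is positive definite on its orthogonal complement. The sum of the first two terms of $\hat N_k$ is then a maximum of convex functions. Hence $\hat N_k$ is sublinear for every $M_k'\ge0$.

Next we choose $M_k'$. Let $p\in\Omega\cap D$ be a unit vector. Then $s_t(\pi p)\in D\cap P$. Since (i) fails, $\Delta\le-c_0|\cdot|$ on $D\cap P$ for some $c_0>0$. So (6.2) gives $s_t(\pi p)\to0$ as $t\downarrow0$, and therefore $-p\in D$. Thus $p\in D_0$ and $\hat N_k(p)=1$. By compactness, a large $M_k'$ makes $\hat N_k$ positive on all unit vectors of $\Omega$. Put $N_k=(\hat N_k)_+$.

Let $p\in Q_k$, $p'=s_{t_k}(\pi p)$ and $\eta=p'-p$. By (6.2), $|\eta|\ge\varepsilon_k/\Lambda$. For $j=k,k+1$ we have $|\Pi p'-\sigma_j(\pi p)|\le\varepsilon_k/(4\Lambda)$. Also $\operatorname{dist}(p',D)\le\operatorname{dist}(p,D)$. Therefore

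$$\hat N_j(p')-\hat N_j(p)\le2|\Pi p'-\sigma_j(\pi p)|-|\Pi\eta|-|\pi\eta|\le-\varepsilon_k/(2\Lambda).$$

Since $\hat N_j(p)>0$, this proves (6.1).

*Step 2: smoothing.* In (6.1), $b_j\eta\le0$ whenever $\gamma_j(p)=0$. By compactness, $Q_k$ is covered by finitely many open subsets $U$ of the unit sphere, each with one vector $\eta_U\in D$, such that for some $m_k>0$:

- both inequalities in (6.1) hold on $U$ with $\eta=\eta_U$ and a uniform margin;
- for each $j$, either $b_j\eta_U\le0$ or $\gamma_j\le-m_k$ on $U$.

Each $N_k$ enters only the conditions for $k-1$ and $k$. By Proposition 2.3 we may therefore assume that all $N_k$ are positive and smooth away from zero. By convexity, after decreasing $m_k$,

$$\nabla N_k\,\eta_U\le0,\qquad N_{k+1}\nabla N_{k+1}\,\eta_U\le-m_k\qquad\text{on }U. \tag{6.3}$$

Let $R_k\ge1$ bound the norms of these vectors $\eta_U$.

By Lemma 3.2(i) and compactness there is $\kappa_k>0$ with the following property. Let $p=(h,d)$ be a unit vector with $\Delta(p)\le-\delta_k$. Suppose that, for some $J$ and $w\in W\cap Y_J$, the quantities

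$$\operatorname{dist}(h,T),\qquad |\gamma(p)_+|,\qquad |\gamma_j(p)|\ \ (j\in J),\qquad \operatorname{dist}\big(-(A_wd+B_wh),C_J\big) \tag{6.4}$$

are all at most $\kappa_k$. Then $p$ lies in one of the sets $U$ of level $k$.

*Step 3: the perturbation.* Let $\alpha$ be a smooth convex function with $\alpha=0$ on $(-\infty,1]$ and $\alpha'(s)=s$ for $s\ge2$. Put

$$\varphi(p)=\sum_{k\ge1}\beta_k\tau_k^2\,\alpha\big(N_k(p)/\tau_k\big),$$

with positive $\beta_k,\tau_k$ to be chosen. The $k$th term is smooth and convex. It vanishes for $|p|\le r_k:=\tau_k/\max_{|p|=1}N_k$. Its gradient equals $\beta_kN_k\nabla N_k$ for $|p|\ge r_k':=2\tau_k/\min_{|p|=1}N_k$. Its Hessian is bounded by $\beta_kH_k$ and its gradient by $\beta_kH_k|p|$, with a constant $H_k$ independent of $\tau_k$.

Choose the $\beta_k$ recursively so that

$$\sum_{j\ge k}\beta_jH_j\le\min\{1,\kappa_k/2\},\qquad R_k\sum_{j\ge k+2}\beta_jH_j\le\beta_{k+1}m_k/2 .$$

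Then $\varphi$ is convex and $C^2$, it vanishes to second order at the origin, and $|\nabla\varphi(p)|\le|p|$.

We require of the $\tau_k$ that $r'_{k+1}\le r_k$, so that $r_k\downarrow0$. In the shell $r_k<|p|\le r_{k-1}$ the terms with index less than $k$ vanish. By (6.3), in this shell

$$|\nabla\varphi(p)|\le\kappa_k|p|/2,\qquad \nabla\varphi(p)\,\eta_U\le-\beta_{k+1}m_k|p|/2\quad\text{if }p/|p|\in U. \tag{6.5}$$

*Step 4: exclusion of descent.* Let $p=(x,y)$ be a small feasible point of the problem with lower level objectives $f_i+\varphi$. Let $w'=(z',\mu')$ be a multiplier at $p$, and let $J$ be the support of $\mu'$. Slater's condition bounds $\mu'$, so $a^\top z'+b^\top\mu'=O(|p|)$. For small $p$ this forces $W\cap Y_J\ne\emptyset$. Proposition 2.1 then gives $w\in W\cap Y_J$ with $|w-w'|=O(|p|)$. Hence

$$a^\top z'+b^\top\mu'+A_wy+B_wx=-\nabla_y\varphi(p)+o(|p|). \tag{6.6}$$

In addition $\gamma(p)_+=o(|p|)$, $\gamma_j(p)=o(|p|)$ for $j\in J$, and $\operatorname{dist}(x,T)=o(|p|)$. None of these error bounds depends on the $\tau_k$.

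Suppose that $p$ lies in the $k$th shell and $\Delta(p)\le-\delta_k|p|$. If $r_{k-1}$ is small enough, (6.5) and (6.6) bound the quantities (6.4) for $p/|p|$ by $\kappa_k$. So $p/|p|$ lies in some $U$. For $j\in J$ we also have $\gamma_j(p/|p|)>-m_k$, and hence $b_j\eta_U\le0$.

Multiply (6.6) by $\eta_U$. Since $\eta_U\in D_w$, the left side is at most $R_k\,o(|p|)$. By (6.5), the right side is at least $\beta_{k+1}m_k|p|/2-R_k\,o(|p|)$. This is a contradiction if $r_{k-1}$ is small enough.

The smallness required of $r_{k-1}$ depends only on quantities fixed before the $\tau_k$. We choose the $\tau_k$ recursively to meet it. Then every feasible point satisfies $\Delta(p)\ge-o(|p|)$. So near the origin

$$\max_i\big(F_i(p)-F_i(0)\big)\ge-\epsilon(|p|)\,|p|$$

on the feasible set, for a continuous nondecreasing function $\epsilon$ with $\epsilon(0)=0$. Put

$$\upsilon(p)=|p|^2+\int_{|p|}^{2|p|}\epsilon(s)\,ds .$$

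This function is $C^1$, has zero value and gradient at the origin, and exceeds $\epsilon(|p|)|p|$ for $p\ne0$. The origin remains feasible because its multipliers are unchanged. It is therefore a strict local efficient solution for the objectives $F_i+\upsilon$. □

Call two problems *tangent* if they have the same values and first derivatives of $F,G,H$ at the origin, and the same derivatives of $f,g$ up to order two.

**Corollary 6.2.** *Assume (A2) and LICQ, let the origin be feasible, and suppose that $W$ is uniform. The following are equivalent.*

*(a) Condition $(\mathrm C_W)$ holds.*

*(b) The origin is a strict local efficient solution of some tangent problem satisfying (A2).*

*(c) The origin is a local weakly efficient solution of some tangent problem satisfying (A2).*

*Proof.* Theorem 6.1 shows that (a) implies (b), and (b) clearly implies (c). LICQ, uniformity and $(\mathrm C_W)$ are shared by tangent problems. So Theorem 5.2 shows that (c) implies (a). □

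For a scalar leader the continuity requirement disappears.

**Corollary 6.3.** *Let $l=1$. Then $(\mathrm C_W)$ holds if and only if its alternative (i) holds or every $p\in\Omega$ admits $\eta\in D$ with*

$$p+\eta\in P,\qquad \nabla F(0)(p+\eta)\ge0. \tag{6.7}$$

*If $W$ is a singleton, this can be tested by finitely many linear programs.*

*Proof.* If (6.7) is always solvable, its solution of least norm is continuous in $p$ by Proposition 2.1, and this gives (ii).

Conversely, suppose that (ii) holds and (i) fails. Then $\eta(p)=O(|p|)$, since otherwise a cluster point of $\eta(p)/|\eta(p)|$ would satisfy (i). A cluster point of $\eta(tp)/t$ as $t\downarrow0$ solves (6.7).

Finally, the points $p$ for which (6.7) is solvable form a convex cone. For a singleton $W$, the set $\Omega$ is a finite union of polyhedral cones, so it suffices to test their generators. Alternative (i) asks whether a polyhedral cone is nonzero. □

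## 7 Conclusions

For a convex follower, the Fritz John condition of [17] can be replaced by the strictly stronger Theorem 4.1, under weaker smoothness and with no additional qualification. For $C^2$ lower level data and upper level constraints, LICQ and a uniform multiplier set, $(\mathrm C_W)$ is the strongest necessary condition in the derivatives considered. It is not a sufficient condition for the given problem, since Theorem 6.1 changes higher order terms.

Without LICQ, or for a nonuniform multiplier set, we have not determined the strongest condition. Under (A2) and Slater's condition it lies between the conclusion of Theorem 4.1 and $(\mathrm C_W)$.
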